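# Exact sampling for fully Bayesian thin-plate splines in near-linear expected time

Claude

*Autonomous unpublished manuscript*

## SUMMARY

The precision matrix of a thin-plate spline prior is dense, and standard exact posterior calculations take cubic time. We show that, for any fixed dimension and order, independent draws can be made exactly from the joint posterior of the function values at the design sites and both variance components, at an expected cost that is linear in the sample size up to logarithmic factors. This holds for normal errors and every prior of inverse gamma type that gives a proper posterior. The sites need not be evenly spread. Operations are counted in exact real arithmetic, and the logarithms involve the sample size, the least spacing of the sites and the scale of the data. The sampler rests on a deterministic algorithm for the inverse, square root and determinant of a kernel matrix. It applies to every continuous radial kernel that is conditionally positive definite in all dimensions, and its cost is also polylogarithmic in the accuracy and the condition number.

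*Some key words:* Conditionally positive definite kernel; Hierarchical matrix; Matérn covariance; Partially informative normal prior; Rejection sampling; Screening effect; Thin-plate spline.

## 1. INTRODUCTION

A smoothing spline is a posterior mean under an improper Gaussian prior (Wahba, 1978, 1990). Speckman & Sun (2003) placed these priors and intrinsic autoregressions in one family, and determined which priors of inverse gamma type on the two variance components give a proper posterior. Their theory holds in every dimension, but their fast algorithms rely on band structure or on state-space methods (Carter & Kohn, 1994). They left efficient simulation for thin-plate splines as an open problem. White et al. (2019) later gave a direct sampler based on dense matrices. Our aim is to prove that the thin-plate posterior can be sampled exactly, without changing the model, at a cost that grows almost linearly with the sample size.

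The usual remedy in statistics is to replace the prior by one of low rank (Wood, 2003; Bach, 2026) or by a Markov random field (Lindgren et al., 2011). For the original equations there are solvers that are fast in practice (Beatson et al., 2000; Avesani et al., 2026; Geoga & O'Neil, 2026), and there are approximate arithmetics for compressed kernel matrices (Hackbusch, 1999; Harbrecht et al., 2024). To our knowledge, none of these has a worst-case near-linear guarantee for general designs that covers the determinants and square roots needed in a Bayesian analysis.

Two lines of rigorous work are closest to ours. Schäfer et al. (2021a,b) compute sparse Cholesky factors in near-linear time for Green's functions of elliptic boundary value problems of integer order. Their bounds depend on the homogeneity of the design, and the accuracy of their treatment of observation noise is left unproved. Angleitner et al. (2023) allow uneven designs and show that inverse interpolation matrices have blocks of low numerical rank, for thin-plate splines and other fundamental solutions of differential operators. Their theorem gives the existence of an approximation but does not bound the cost of finding it. Both approaches use the locality of a differential operator, and both give smaller powers of the logarithm than ours where they apply.

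We use instead the fact that the kernel is a mixture of Gaussian kernels. The narrow components of the mixture have a screening property that holds for every design and every pattern of noise variances. The wide components are locally of low rank. Since no differential operator is involved, the argument also covers splines of fractional order and Matérn covariances of any smoothness. With a nugget, it covers infinitely smooth kernels as well.

In § 2, we describe the priors and prove that well-separated blocks of the exponential of the kernel matrix have polylogarithmic numerical rank. In § 3, we deduce a deterministic near-linear algorithm for inverses, square roots and determinants, in which one preliminary calculation serves a whole range of smoothing parameters. The exact sampler is given in § 4. Throughout, the dimension is fixed and arithmetic is exact. The bounds are polynomial in the logarithms of the sample size, spacing, conditioning and scale of the problem.

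## 2. THIN-PLATE SPLINES AND RELATED RADIAL PRIORS

### 2.1. Radial kernels and partially informative priors

Let $t_1,\ldots,t_n$ be $n\ge2$ distinct sites in $[0,1)^d$, and let $q$ be the least distance between two of them in the maximum norm. We write $|\cdot|$ for the Euclidean norm, and $\|\cdot\|$ and $\|\cdot\|_F$ for the spectral and Frobenius norms of a matrix. For a fixed integer $m\ge0$, consider matrices $K$ with $K_{ij}=\phi(|t_i-t_j|^2)$, where

$$
\phi(u)=P(u)+\int_{(0,\infty)}\Big\{e^{-su}-1_{(s\le1)}\sum_{0\le l<m}\frac{(-su)^l}{l!}\Big\}\,\mu(ds). \tag{1}
$$

Here $P$ is a polynomial of degree at most $m$, and $\mu$ is a positive measure with $\int\min(1,s^m)\,\mu(ds)<\infty$. Let $\|\phi\|$ be the sum of this integral and the absolute values of the coefficients of $P$. We write $G_s$ for the positive semidefinite matrix with elements $\exp(-s|t_i-t_j|^2)$.

The class (1) contains every continuous radial kernel that is conditionally positive definite of order $m$ in all dimensions (Schoenberg, 1938; Micchelli, 1986; Guo et al., 1993). For the thin-plate spline of order $m>d/2$, the derivative $(-1)^m\phi^{(m)}(u)$ is a positive multiple of $u^{-d/2}$. Hence $P$ has degree less than $m$ and

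$$
\mu(ds)\propto s^{-\alpha-1}\,ds, \tag{2}
$$

with $\alpha=m-d/2$. Other values $0<\alpha<m$ give splines of fractional order. The Matérn covariance of smoothness $\alpha>0$ has $m=0$, $P=0$ and $\mu(ds)\propto s^{-\alpha-1}e^{-\psi/s}ds$, where $\psi>0$.

Let $T$ be an $n\times p$ matrix of rank $p<n$, and let the columns of $T_\perp$ form a basis of the null space of $T'$. Suppose that, for some $\lambda>0$,

$$
v'Kv\ge\lambda|v|^2\quad\text{whenever } T'v=0. \tag{3}
$$

The partially informative normal prior for the vector $z$ of function values at the sites is

$$
f(z\mid\delta_1)\propto\delta_1^{-(n-p)/2}\exp\Big(-\frac{z'Az}{2\delta_1}\Big),\qquad A=T_\perp(T_\perp'KT_\perp)^{-1}T_\perp'. \tag{4}
$$

For the thin-plate spline, the columns of $T$ are the monomials of degree less than $m$, and $z'Az$ is the least penalty of a function that interpolates $z$ (Wahba, 1990, § 2.4). The following crude form of a familiar bound (Schaback, 1995) will suffice.

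**Lemma 1.** *Suppose that $P$ is zero or has degree less than $m$, and that the column span of $T$ contains the polynomials of degree less than $m$. Then (3) holds with $\lambda=\frac12\mu\{s:s\ge q^{-2}\log(2n)\}$.*

*Proof.* If $l<m$, each monomial of $|t_i-t_j|^{2l}$ has degree less than $m$ in $t_i$ or in $t_j$. Thus $v'Kv=\int v'G_sv\,\mu(ds)$ when $T'v=0$. For $s\ge q^{-2}\log(2n)$, the off-diagonal elements of $G_s$ are at most $1/(2n)$, so $G_s\ge\frac12I$. □

Our matrix results concern

$$
C=\Pi(D+XKX)\Pi+I-\Pi,\qquad \Pi=I-\Omega\Omega'. \tag{5}
$$

Here $D\ge0$ and $X$ are diagonal, and $\Omega$ has $p\ge0$ orthonormal columns. The choice $p=0$, $X=I$ gives a covariance matrix with arbitrary noise variances. In § 4, $X$ will carry the replication weights and $\Pi$ will remove the flat part of the prior. For any matrix $Y$,

$$
\Pi Y\Pi+I-\Pi=Y+\Omega(\Omega'-\Omega'Y)-(\Pi Y\Omega)\Omega', \tag{6}
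$$

so $C$ differs from $D+XKX$ by a matrix of rank at most $2p$.

The size of the problem is measured by a number $L\ge2$.

**Condition A.** The matrix $C$ is positive semidefinite, and $n$, $\|\phi\|$, $\|D\|$ and $\|X\|$ are at most $e^L$.

The letter $c$ denotes a positive constant that may change from line to line. Such constants, and those implied by $O(\cdot)$, depend only on $d$, $m$ and $p$ unless stated otherwise. Since $|\phi(u)|\le c\|\phi\|$ for $0\le u\le4d$, Condition A gives $\|C\|\le e^{cL}$. All our conditions remain true when $L$ is increased, and we will often apply a result with $L$ replaced by a multiple of itself.

### 2.2. Narrow and wide components

The next lemma is the key to the paper. It makes no assumption on the sites or on the size of $D$. Conjugation by exponential weights is the method of Combes & Thomas (1973). The point here is that a Gaussian kernel matrix stays positive under this conjugation, up to an exponentially small error.

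**Lemma 2.** *Let $\mu$ be a measure of total mass $\bar\mu$ on $(s_0,\infty)$, where $s_0>0$, and let $F=D+X\{\int G_s\,\mu(ds)\}X$. Then, for all $\Lambda\ge1$ and $\tau\ge0$,*

$$
|(e^{-\tau F})_{ij}|\le\exp\big\{\tau n\bar\mu\|X\|^2e^{-\Lambda}-(s_0/\Lambda)^{1/2}|t_i-t_j|\big\}.
$$

*Proof.* Take $\theta\in\mathbb R^d$ with $|\theta|^2=s_0/\Lambda$, and put $\Theta=\operatorname{diag}\{\exp(\theta't_i)\}$. Fix $s>s_0$ and let $\xi\sim N_d(0,2sI)$. Completing the square gives

$$
\exp(\theta'x-s|x|^2)=e^{|\theta|^2/(4s)}\,\mathrm E\exp[\mathrm i\,\xi'\{x-\theta/(2s)\}].
$$

Therefore, for real $v$,

$$
v'\Theta G_s\Theta^{-1}v=e^{|\theta|^2/(4s)}\,\mathrm E\Big\{\Big|\sum_jv_je^{\mathrm i\xi't_j}\Big|^2\cos\Big(\frac{\xi'\theta}{2s}\Big)\Big\}.
$$

The argument of the cosine is normal, with mean zero and variance at most $1/(2\Lambda)$. The cosine is thus negative with probability at most $2\exp(-\pi^2\Lambda/4)$. Since the squared sum is at most $n|v|^2$,

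$$
v'\Theta G_s\Theta^{-1}v\ge-2e^{1/4}n\,e^{-\pi^2\Lambda/4}|v|^2\ge-ne^{-\Lambda}|v|^2. \tag{7}
$$

Now $\Theta$ commutes with $D$ and $X$, and $D\ge0$. Hence $v'\Theta F\Theta^{-1}v\ge-\epsilon|v|^2$, where $\epsilon=n\bar\mu\|X\|^2e^{-\Lambda}$. If $v(\tau)=\Theta e^{-\tau F}\Theta^{-1}v$, then $d|v(\tau)|^2/d\tau\le2\epsilon|v(\tau)|^2$, and so $\|\Theta e^{-\tau F}\Theta^{-1}\|\le e^{\epsilon\tau}$. The $(i,j)$ element of this matrix is $\exp\{\theta'(t_i-t_j)\}(e^{-\tau F})_{ij}$. Choose $\theta$ in the direction of $t_i-t_j$. □

For the wide components we use two facts about interpolation at $\nu+1$ Chebyshev points of $[-1,1]$ (Trefethen, 2013, Theorems 8.2 and 15.2). The interpolation operator has norm at most $\nu+1$. Also, if a function is analytic and bounded by $M$ inside the ellipse with foci $\pm1$ and semiaxis sum $\rho>1$, the error is at most $4M\rho^{-\nu}/(\rho-1)$. All cubes below have sides parallel to the axes.

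**Lemma 3.** *Let $\Lambda$ exceed a sufficiently large constant, and put $\nu=\lceil(2m+13)\Lambda^2\rceil$. Let $Q\subset[-1,2]^d$ be a cube of side $h$, and let $t\in[0,1]^d$. Suppose that either*

(i) *$\mu$ is concentrated on $(0,9\Lambda^3/h^2]$, or*

(ii) *$t$ is at distance at least $h$ from $Q$.*

*Then tensor product interpolation of $x\mapsto\phi(|x-t|^2)$ at the $(\nu+1)^d$ Chebyshev points of $Q$ has error at most $\|\phi\|e^{-\Lambda}$ on $Q$.*

*Proof.* First consider $\exp(-s|x-t|^2)$ with $sh^2\le9\Lambda^3$. It is a product of $d$ univariate factors, each at most one on the real line. Map each side of $Q$ to $[-1,1]$ and take $\rho=e^{1/\Lambda}$. Imaginary parts in the ellipse are at most $2/\Lambda$, so each factor is bounded there by $\exp(sh^2/\Lambda^2)\le e^{9\Lambda}$. Its interpolation error is at most $4\Lambda\exp(9\Lambda-\nu/\Lambda)$. The error for the product is consequently at most $e^{-(2m+2)\Lambda}$.

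In case (ii) the same bound holds when $sh^2>9\Lambda^3$. Indeed, the function is then at most $\exp(-9\Lambda^3)$ on $Q$, and the interpolation operator has norm at most $(\nu+1)^d$.

Now put $a=e^{-2\Lambda}$. Taylor expansion to order $m$ for $s\le a$ in (1) gives

$$
\phi(u)=\int_{(a,\infty)}e^{-su}\mu(ds)+P_a(u)+R_a(u),\qquad |R_a(u)|\le a\|\phi\|u^{m+1},
$$

where $P_a$ is a polynomial of degree at most $m$. The polynomial term is reproduced exactly, and $\mu(a,\infty)\le a^{-m}\|\phi\|$. The total error is at most $\|\phi\|e^{-2\Lambda}\{1+c(\nu+1)^d\}\le\|\phi\|e^{-\Lambda}$. □

### 2.3. Separated blocks of the matrix exponential

For sets $Q,Q'\subset\mathbb R^d$, let $Y[Q,Q']$ be the submatrix of $Y$ whose rows and columns correspond to the sites in $Q$ and $Q'$. A dot stands for all the sites. If $Q$ is a cube, $aQ$ is the concentric cube with $a$ times the side, and $Q^*$ is the complement of $3Q$.

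**Theorem 1.** *Assume Condition A, and let $Q\subset[0,1]^d$ be a cube. There is a linear space $\mathcal V$ of dimension $O(L^{2d+2})$ such that, for every $\tau\in[0,e^L]$, the block $e^{-\tau C}[Q,Q^*]$ is within $e^{-L}$, in spectral norm, of a matrix whose columns lie in $\mathcal V$.*

*Proof.* Let $h$ be the side of $Q$. Put $\Lambda=c_0L$, with $c_0\ge5$ to be chosen, and $s_0=\Lambda^3/h^2\ge1$. The constants $c$ in this proof do not depend on $c_0$.

Write $K=K_0+K_1$, where $K_1=\int_{s>s_0}G_s\,\mu(ds)$. Then $K_0$ comes from a kernel (1) with $\mu$ restricted to $(0,s_0]$. Put $F=D+XK_1X$ and $H=C-F$. The matrix $F$ is positive semidefinite, and $\|F\|$ and $\|H\|$ are at most $e^{cL}$. By (6), $H-XK_0X$ has rank at most $2p$. Differentiating $e^{-\sigma F}e^{-(\tau-\sigma)C}$ with respect to $\sigma$ gives

$$
e^{-\tau C}=e^{-\tau F}-\int_0^\tau e^{-\sigma F}He^{-(\tau-\sigma)C}\,d\sigma. \tag{8}
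$$

Every exponential here has norm at most one. We make three approximations.

First, $\mu(s_0,\infty)\le\|\phi\|$ and $(s_0/\Lambda)^{1/2}h=\Lambda$. Lemma 2 therefore gives $\|e^{-\sigma F}[Q,Q^*]\|\le ne^{1-\Lambda}$ for $0\le\sigma\le e^L$. By (8), the block $e^{-\tau C}[Q,Q^*]$ is within $e^{cL-\Lambda}$ of

$$
-\int_0^\tau e^{-\sigma F}[Q,3Q]\;H[3Q,\cdot\,]\;e^{-(\tau-\sigma)C}[\,\cdot,Q^*]\,d\sigma. \tag{9}
$$

Secondly, Lemma 3(i) applies to $K_0$ on the cube $3Q$. Thus $H[3Q,\cdot\,]$ is within $e^{cL-\Lambda}$ of a matrix $\tilde H$ of rank at most $(\nu+1)^d+2p=O(\Lambda^{2d})$.

Thirdly, all the matrices $e^{-\sigma F}$ with $0\le\sigma\le e^L$ are within $e^{-\Lambda}$ of one linear space $\mathcal F$ of dimension $O(\Lambda^2)$. To see this, use the identity matrix when $\sigma\le e^{-\Lambda}/(1+\|F\|)$, and cover the remaining values by $O(\Lambda)$ intervals $[\sigma_0/2,\sigma_0]$. On such an interval,

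$$
e^{-\sigma F}=\sum_{l\ge0}\Big(1-\frac{\sigma}{\sigma_0}\Big)^l\,\frac{(\sigma_0F)^le^{-\sigma_0F}}{l!}.
$$

For each eigenvalue of $F$, the last factors are Poisson probabilities. The sum over $l>2\Lambda$ therefore has norm at most $2^{-2\Lambda}\le e^{-\Lambda}$.

Let $\mathcal V$ be spanned by the columns of $Y[Q,3Q]\tilde H$ as $Y$ ranges over $\mathcal F$. Its dimension is $O(\Lambda^{2d+2})$. The second and third approximations change (9) by at most $e^{cL-\Lambda}$ and put its columns in $\mathcal V$. Taking $c_0$ large enough completes the proof. □

**Remark 1.** The space $\mathcal V$ does not depend on $\tau$. If $C\ge e^{-L}I$, apply the theorem with $5L$ in place of $L$ and integrate over $0\le\tau\le e^{3L}$. It follows that $C^{-1}[Q,Q^*]$ is within $e^{-L}$ of a matrix of rank $O(L^{2d+2})$. A conclusion of the type obtained by Angleitner et al. (2023) thus holds for the whole class (1), with or without noise.

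## 3. COMPUTING FUNCTIONS OF THE KERNEL MATRIX

### 3.1. Block partition and notation

An operation is an exact real arithmetic operation or comparison, or an evaluation of a square root, exponential, logarithm or $\phi$. The algorithms are given $L$ but do not use $\mu$.

**Condition B.** We have $q\ge e^{-L}$ and $C\ge e^{-L}I$.

At level $j$, divide $[0,1)^d$ into half-open dyadic cubes of side $2^{-j}$, and keep those that contain a site. Stop at the first level with $2^{-j}\le q/2$. Under Condition B there are $O(L)$ levels. Two cubes of the same level *touch* if their closures meet. An ordered pair $(Q,Q')$ of the same level is a *block* if $Q$ and $Q'$ do not touch but their parents do. In that case $Q'\subset Q^*\cap7Q$.

Distinct sites lie in touching cubes at level zero and in nontouching cubes at the last level. The blocks therefore partition the off-diagonal positions of an $n\times n$ matrix. Each cube is the row cube of at most $6^d$ blocks and the column cube of at most $6^d$ blocks. If $n(Q)$ is the number of sites in $Q$, then

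$$
\sum_{\text{blocks}}\{n(Q)+n(Q')\}=O(nL). \tag{10}
$$

The cubes and their lists of neighbours can be constructed level by level in $O(nL)$ operations.

Let $\mathcal H(k)$ be the set of matrices whose blocks all have rank at most $k$. Such a matrix is stored through its diagonal and a factorisation $UV'$ of each block, with $k$ columns in each factor. By (10), its product with a vector costs $O(nkL)$ operations. This is the hierarchical format of Hackbusch (1999). The next lemma is a version of its standard arithmetic (Grasedyck & Hackbusch, 2003). We include a proof to show that the design plays no further part.

**Lemma 4.** *Assume that $n\le e^L$ and $q\ge e^{-L}$.*

(i) *If $Y,Z\in\mathcal H(k)$, then $YZ\in\mathcal H(cLk)$, and it can be computed in this form in $O(nk^2L^2)$ operations.*

(ii) *If $Y\in\mathcal H(k')$ and $\|Y\|_F/\delta\le e^{O(L)}$, then, for any $k$, one can compute in $O(nk'^2L^3)$ operations a matrix $\mathcal TY\in\mathcal H(k)$ with*

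$$
\|\mathcal TY-Y\|_F\le\min_{Z\in\mathcal H(k)}\|Z-Y\|_F+\delta.
$$

*Proof.* To prove (i), let $Y_j$ consist of the blocks of $Y$ at level $j$. Let $Y_{\ge j}$ consist of the diagonal and all blocks at level $j$ or finer, and use the same notation for $Z$. Then

$$
YZ=\operatorname{diag}(Y)\operatorname{diag}(Z)+\sum_j\big(Y_jZ_{\ge j}+Y_{\ge j+1}Z_j\big).
$$

A block $Y[Q,Q']=UV'$ of level $j$ contributes $U(V'Z_{\ge j}[Q',\cdot\,])$. This has rank at most $k$ and is supported on $7Q'\times7Q'$. Its second factor involves only blocks inside $7Q'\times7Q'$, so it costs $O\{k^2L\,n(7Q')\}$ operations. The blocks of $Z_j$ are treated symmetrically. Each site lies in at most $7^d$ of the enlarged cubes of a given level, and hence the total cost is $O(nk^2L^2)$.

We have now written $YZ$ as a diagonal matrix plus, for each cube $Q$, a bounded number of terms of rank at most $k$ supported on $7Q\times7Q$. A term of level $j$ can meet a block of level $i$ only if $2^{-i}\le7\cdot2^{-j}$, that is $j\le i+2$. For each such $j$, only a bounded number of terms meet the block. Every block is therefore a sum of $O(L)$ restricted terms. Concatenating their factors and accumulating the diagonal costs $O(nkL^2)$ operations.

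To prove (ii), consider a block $(Q,Q')$. Gram–Schmidt orthogonalisation expresses it as $U_1B$, where $U_1$ has $k''\le\min\{k',n(Q)\}$ orthonormal columns. Apply Jacobi's eigenvalue method to $BB'$, always annihilating the largest off-diagonal element. Each rotation multiplies the off-diagonal sum of squares by at most $1-2/\{k''(k''-1)\}$ (Golub & Van Loan, 2013, § 8.5). After $O(k''^2L)$ rotations, the off-diagonal part has Frobenius norm at most $\delta^2/n^3$. If the elements are kept in a heap, a rotation costs $O(k''L)$ operations.

Project $B$ on to the rotated directions with the $k$ largest diagonal elements. The squared error is the sum of the other diagonal elements. By Weyl's inequality, it exceeds the optimal squared error by at most $k''\delta^2/n^3\le\delta^2/n^2$. There are at most $n^2$ blocks, which proves the error bound. The cost for one block is $O[\{n(Q)+n(Q')\}k'^2L^2]$, and (10) completes the proof. □

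### 3.2. Repeated squaring

We compute exponentials by alternately squaring and compressing. Similar schemes are used for diffusion operators and graph Laplacians by Coifman & Maggioni (2006) and Peng & Spielman (2014), and truncated matrix iterations are studied by Hackbusch et al. (2008). Theorem 1 supplies the essential guarantee that every intermediate matrix is compressible.

**Lemma 5.** *Assume Conditions A and B, and let $0<\tau\le e^L$. In $O(nL^{4d+10})$ operations one can compute, for all integers $0\le l\le3L$, matrices in $\mathcal H(cL^{2d+2})$ that are within $e^{-L}$ of $\exp(-2^{-l}\tau C)$ in Frobenius norm.*

*Proof.* Let $b=\lceil c_0L\rceil$, with $c_0\ge3$ to be chosen. Put $\tau_0=2^{-b}\tau$, $\delta=2^{-4b}$ and $Z_l=\exp(-2^l\tau_0C)$. Apply Theorem 1 to each block, with $L$ replaced by a large enough multiple. For some $k=O(L^{2d+2})$, each of $Z_0,\ldots,Z_b$ is then within $\delta$ of $\mathcal H(k)$ in Frobenius norm. With this $k$ and $\delta$, the compression of Lemma 4(ii) satisfies

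$$
\|\mathcal TY-Z_l\|_F\le2\|Y-Z_l\|_F+2\delta. \tag{11}
$$

Next interpolate each block of $K$ on its row cube, as in Lemma 3(ii), with $\Lambda=O(L)$. Substitute the result in (5) and use (6). This gives $\hat C\in\mathcal H\{O(L^{2d})\}$ with $\|\hat C-C\|_F\le\delta$, in $O(nL^{2d+3})$ operations. Define

$$
Y_0=\mathcal T\Big\{\sum_{l=0}^3\frac{(-\tau_0\hat C)^l}{l!}\Big\},\qquad Y_{l+1}=\mathcal T(Y_l^2),\qquad \epsilon_l=\|Y_l-Z_l\|_F.
$$

For large $c_0$ we have $\tau_0(1+\|C\|)\le1$. The cubic then differs from $Z_0$ by at most $c\delta+n^{1/2}(\tau_0\|C\|)^4$ in Frobenius norm. By (11), $\epsilon_0\le e^{cL}\delta$, where $c$ does not depend on $c_0$.

If $\epsilon_l\le1$, then $\|Z_l\|\le1$ gives $\|Y_l^2-Z_l^2\|_F\le2\epsilon_l+\epsilon_l^2\le3\epsilon_l$. Hence $\epsilon_{l+1}\le6\epsilon_l+2\delta$. By induction,

$$
\epsilon_l+\delta\le6^l(\epsilon_0+\delta)\le e^{cL}2^{-b}\le e^{-L}\qquad(0\le l\le b),
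$$

provided $c_0$ is large enough. The required matrices are the $Y_{b-l}$.

By Lemma 4 with $k'=O(Lk)$, each squaring and compression costs $O(nk^2L^5)=O(nL^{4d+9})$ operations. The same bound covers $Y_0$, and there are $O(L)$ steps. □

### 3.3. Inverses, square roots and determinants

The remaining step is approximation by sums of exponentials; see for example Beylkin & Monzón (2010). We use the following bound (Trefethen & Weideman, 2014, Theorem 5.1). Let a function be analytic in the strip $|\operatorname{Im}v|<a$ and tend to zero uniformly there as $|v|\to\infty$. If its absolute integral along each horizontal line is at most $M$, then the trapezoidal rule with step $\Delta$ on the real line has error at most $2M/(e^{2\pi a/\Delta}-1)$.

**Theorem 2.** *Assume Conditions A and B. A deterministic algorithm computes, in $O(nL^{4d+11})$ operations, a list of $O(L^2)$ matrices $E_l\in\mathcal H(cL^{2d+2})$ with the following property. If $0\le\eta\le e^L$ and $f(x)$ is any of $x^{-1}$, $x^{-1/2}$, $x^{1/2}$ and $\log x$, then coefficients $w_l$ satisfying*

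$$
\Big\|f(C+\eta I)-\sum_lw_lE_l\Big\|\le e^{-2L}
$$

*can be computed in $O(L^2)$ operations.*

*Proof.* The eigenvalues $x$ of $C+\eta I$ lie in $[e^{-L},e^{cL}]$. We have

$$
x^{-a}=\frac1{\Gamma(a)}\int_{-\infty}^\infty e^{av}\exp(-xe^v)\,dv\qquad(a=\tfrac12,1),
$$

$$
x^{1/2}=\frac1{2\pi^{1/2}}\int_{-\infty}^\infty e^{-v/2}\{1-\exp(-xe^v)\}\,dv,
$$

$$
\log x=\int_{-\infty}^\infty\{\exp(-e^v)-\exp(-xe^v)\}\,dv.
$$

If $|\operatorname{Im}v|\le\pi/3$, then $\zeta=xe^v$ has $\operatorname{Re}\zeta\ge|\zeta|/2$. Thus $|e^{-\zeta}|\le\min(1,8|\zeta|^{-2})$ and $|1-e^{-\zeta}|\le\min(2,|\zeta|)$. Each integrand is consequently bounded in this strip by $\exp(cL-|\operatorname{Re}v|/2)$.

Apply the trapezoidal rule with $\Delta=(\log2)/J$, for an integer $J=O(L)$, and truncate it to $|v|\le O(L)$. With large enough constants the error is at most $\frac12e^{-2L}$, uniformly in $x$. Since $e^{-\tau(C+\eta I)}=e^{-\tau\eta}e^{-\tau C}$, this approximates $f(C+\eta I)$ by an explicit linear combination of $I$ and $O(L^2)$ matrices $e^{-\tau C}$. The nodes $\tau=2^{l/J}$ do not depend on $f$ or $\eta$, and the absolute values of the coefficients sum to at most $e^{cL}$.

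The nodes form $J$ geometric sequences with ratio two. Apply Lemma 5 to each sequence, with $L$ replaced by a sufficiently large multiple. This adds at most $\frac12e^{-2L}$ to the error and costs $O(JnL^{4d+10})$ operations. □

**Corollary 1.** *Assume Conditions A and B, and let $0\le\eta\le e^L$. After the calculation in Theorem 2, $\log\det(C+\eta I)$ can be found to within $e^{-L}$ in $O(L^2)$ operations. For each of the four functions $f$, one can find $f(C+\eta I)v$ to within $e^{-L}|v|$, and all diagonal elements of $f(C+\eta I)$ to within $e^{-L}$, in $O(nL^{2d+5})$ operations.*

For the first assertion, store the traces of the $E_l$ and recall that $n\le e^L$. In the same way, if the numbers $v'E_lv$ are stored for a fixed $v$, each approximate value of $v'(C+\eta I)^{-1}v$ costs $O(L^2)$ operations. The list $E_l$ thus takes the place of the eigendecomposition ordinarily used to vary a smoothing parameter.

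**Remark 2.** Theorems 1 and 2 remain true if $XKX$ in (5) is replaced by a sum of a fixed number of such terms, each with its own $X$ and $\phi$ satisfying the bounds in Condition A. The lower bounds obtained from (7) add, as do the ranks obtained from Lemma 3, and nothing else changes. This covers the marginal covariance matrices of models with spatially varying coefficients and no smoothness in the covariates.

## 4. EXACT BAYESIAN COMPUTATION

### 4.1. Model and posterior

We use the model of Speckman & Sun (2003, § 3),

$$
y_{ij}=z_i+\varepsilon_{ij}\qquad(i=1,\ldots,n;\ j=1,\ldots,r_i), \tag{12}
$$

with independent $N(0,\delta_0)$ errors, $r_i\ge1$ and $N=\sum r_i$. The prior for $z$ is (4). The variance components have independent, possibly improper, priors

$$
\pi_i(\delta_i)\propto\delta_i^{-a_i-1}\exp(-b_i/\delta_i)\qquad(i=0,1). \tag{13}
$$

Constants may now depend on $a_0$ and $a_1$. Drawing a uniform, normal or gamma variate counts as one operation.

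Let $\bar y$ be the vector of site means and SSE the within-site sum of squares. In (5), take $D=0$ and $X=\operatorname{diag}(r_i^{1/2})$, and let $\Omega$ span the columns of $XT$. Put $y_*=\Pi X\bar y$, so that $|y_*|^2$ is the weighted residual sum of squares from regressing $\bar y$ on $T$. We assume that $y_*\ne0$, which holds with probability one.

The matrix $C$ commutes with $\Pi$. By (3), its eigenvalues $\lambda_1,\ldots,\lambda_{n-p}$ on the range of $\Pi$ are at least $\lambda$. Choosing $T_\perp$ so that $X^{-1}T_\perp$ has orthonormal columns shows that $z'Az=(Xz)'\Pi C^{-1}\Pi(Xz)$. Define

$$
\eta=\delta_0/\delta_1=e^\omega,\qquad \gamma=\tfrac12(N-p)+a_0+a_1,\qquad B=b_0+\tfrac12\mathrm{SSE},
$$

$$
\beta(\eta)=B+b_1\eta+\tfrac12\eta\,y_*'(C+\eta I)^{-1}y_*.
$$

Completing the square gives the following factorisation of the posterior. Given $(\eta,\delta_0)$, the vectors $\Omega'Xz$ and $\Pi Xz$ are independent. The first is $N_p(\Omega'X\bar y,\delta_0I)$. The second is distributed as $\Pi w$, where

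$$
w\sim N_n(w_0,V),\qquad w_0=y_*-\eta(C+\eta I)^{-1}y_*,\qquad V^{-1}=\delta_0^{-1}(I+\eta C^{-1}). \tag{14}
$$

Given $\eta$, the variance $\delta_0$ is inverse gamma, $\mathrm{IG}\{\gamma,\beta(\eta)\}$. Finally, $\omega$ has density proportional to $e^{\ell(\omega)}$, where

$$
\ell(\omega)=\{\tfrac12(n-p)+a_1\}\omega-\tfrac12\log\det(C+\eta I)+\tfrac12p\log(1+\eta)-\gamma\log\beta(\eta). \tag{15}
$$

By Theorem 3 of Speckman & Sun (2003), the posterior is proper if and only if $B\ge0$, $b_1\ge0$ and the three numbers

$$
\gamma,\qquad \kappa_0=\tfrac12(n-p)+a_1-\gamma1_{(B=0)},\qquad \kappa_1=\gamma1_{(b_1>0)}-a_1
$$

are positive. Each of these is $O(N)$ and differs from a multiple of $\frac12$ by one of $\pm a_0$, $\pm a_1$ and $a_0+a_1$. When positive, they are therefore bounded below by a positive constant.

**Condition C.** The numbers $N$, $\|\phi\|$, $1/q$ and $1/\lambda$ are at most $e^L$. The number $|y_*|^2$ lies in $[e^{-L},e^L]$, and each of $B$ and $b_1$ is zero or lies in this interval.

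Condition C implies Conditions A and B for the present matrix $C$.

**Lemma 6.** *Assume Condition C and a proper posterior. In $O(NL^{4d+11})$ operations one can construct a function $g$ with $\ell\le g\le\ell+c$. It is piecewise constant, with $O(NL)$ pieces, on an interval $[-\omega_0,\omega_0]$ with $\omega_0=O(L)$. It is linear with slope $\kappa_0$ to the left of this interval and with slope $-\kappa_1$ to the right.*

*Proof.* Put $\chi=\eta\beta'(\eta)/\beta(\eta)$. Then

$$
\ell'(\omega)=\tfrac12(n-p)+a_1-\tfrac12\sum_j\frac{\eta}{\lambda_j+\eta}-\gamma\chi.
$$

The function $\beta$ is a nonnegative combination of $1$, $\eta$ and the $\eta/(\lambda_j+\eta)$. Hence $0\le\chi\le1$ and $|\ell'|\le cN$. The same representation gives

$$
\chi\le\frac{\eta(b_1+|y_*|^2/\lambda)}{B}\quad(B>0),\qquad 1-\chi\le\frac\eta\lambda\quad(B=0),
$$

$$
1-\chi\le\frac{B+|y_*|^2}{b_1\eta}\quad(b_1>0),\qquad \chi\le\frac{\|C\|}\eta\quad(b_1=0).
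$$

It follows that $|\ell'(\omega)-\kappa_0|\le e^{cL+\omega}$ and $|\ell'(\omega)+\kappa_1|\le e^{cL-\omega}$. Thus, for some $\omega_0=O(L)$, the function $\ell$ is within one of the linear continuations from $\ell(\pm\omega_0)$ with the stated slopes.

Take a grid of spacing at most $1/N$ on $[-\omega_0,\omega_0]$, including the endpoints. Apply Theorem 2 with $L$ replaced by a large enough multiple. Since $|\log\beta(e^\omega)|\le cL+|\omega|$, each of the $O(NL)$ grid values of $\ell$ can then be found to within one in $O(L^2)$ operations. Use the value at the nearest grid point, continue linearly outside the interval, and add a large enough constant. □

### 4.2. The sampler

The order of simulation is that of Algorithm 1 of Speckman & Sun (2003). We cannot evaluate the three distributions exactly at near-linear cost, so we correct approximations to them by rejection. As in the series method of Devroye (1986, Ch. IV), an acceptance probability is calculated only as accurately as is needed to reach a decision. In each of Steps 1–3, proposals are repeated until one is accepted.

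**Algorithm 1** (*Exact Monte Carlo*)

*Step* 1. Draw $\omega$ from the density proportional to $e^{g}$, and accept it with probability $\exp\{\ell(\omega)-g(\omega)\}$. Put $\eta=e^\omega$ and write $\beta=\beta(\eta)$.

*Step* 2. Compute $\hat\beta$ with $e^{-1/N}\beta\le\hat\beta\le\beta$. Draw $\delta_0$ from $\mathrm{IG}(\gamma,\hat\beta)$, and accept it with probability $\exp\{-(\beta-\hat\beta)/\delta_0\}$.

*Step* 3. Compute a vector $\hat w$ and a linear map $S$ with

$$
|V^{-1/2}(\hat w-w_0)|\le1/n,\qquad \|V^{-1/2}S-(1+2/n)I\|\le1/n. \tag{16}
$$

Draw $\xi$ from $N_n(0,I)$, and accept $w=\hat w+S\xi$ with probability

$$
\exp\big[-\tfrac12\{(w-w_0)'V^{-1}(w-w_0)-|\xi|^2+1\}\big]. \tag{17}
$$

*Step* 4. Draw $\zeta$ from $N_p(\Omega'X\bar y,\delta_0I)$. Return $z=X^{-1}(\Omega\zeta+\Pi w)$, $\delta_0$ and $\delta_1=\delta_0/\eta$.

**Theorem 3.** *Consider model (12) with priors (4) and (13). Suppose that the posterior is proper and Condition C holds. After a deterministic preliminary calculation of $O(NL^{4d+11})$ operations, Algorithm 1 can be carried out in $O(nL^{2d+5})$ expected operations per draw. Successive draws are independent and have exactly the posterior distribution of $(z,\delta_0,\delta_1)$.*

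*Proof.* We first check the rejection steps, supposing that all decisions are made correctly. Step 1 is valid by Lemma 6, and its acceptance rate is bounded below by a positive constant. Step 2 returns an $\mathrm{IG}(\gamma,\beta)$ variate. Its acceptance rate is $(\hat\beta/\beta)^\gamma\ge e^{-\gamma/N}$, which is also bounded below.

In Step 3, write $V^{-1/2}(w-w_0)=v+G\xi$, where $G=V^{-1/2}S$. By (16), $|v|\le1/n$ and the singular values of $G$ lie in $[1+1/n,1+3/n]$. Hence $|v+G\xi|\ge|\xi|$ whenever $|\xi|\ge1$, and (17) never exceeds one. An accepted $\xi$ has density proportional to $\exp(-\frac12|v+G\xi|^2)$, so $w$ has the distribution (14). The acceptance rate is $e^{-1/2}/|\det G|\ge e^{-7/2}$. The factorisation in § 4.1 now shows that the output is exact.

It remains to make the decisions and bound their cost. For $j\ge1$, call the output of Theorem 2 with $L$ replaced by $c_2jL$ the $j$th *table*. The first table is stored, together with $g$ and the cumulative integrals of $e^g$. Other tables are computed only when needed.

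For a given trial, let $\rho$ be the largest of those of $|\omega|$, $|\log\delta_0|$ and $\log(1+|\xi|)$ that are defined by the current proposal and the values accepted in earlier steps. Call table $j$ *adequate* if $\rho\le c_1jL$. We choose $c_1$ first, and then $c_2$.

Under the proposal in Step 1, $\operatorname{pr}(|\omega|>\omega_0+x)\le\exp\{-\min(\kappa_0,\kappa_1)x\}$. The same holds under the posterior, up to a constant factor. Whether proposed or accepted, $\delta_0$ is $\hat\beta$ or $\beta$ divided by a standard gamma variate $R$ of shape $\gamma$. We have $|\log\beta|\le cL+|\omega|$ and, for $x>0$,

$$
\operatorname{pr}(R>x)\le\gamma/x,\qquad \operatorname{pr}(R<x)\le2x^\gamma,\qquad \operatorname{pr}(|\xi|>x)\le n/x^2.
$$

Since $\gamma$, $\kappa_0$ and $\kappa_1$ are bounded below, we can choose $c_1$ so that, for the first trial of any step,

$$
\operatorname{pr}(\rho>c_1jL)\le ce^{-jL}\qquad(j\ge1). \tag{18}
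$$

A table supplies approximations to $\ell$, $\beta$, $w_0$, $V^{-1}$ and

$$
V^{1/2}=\delta_0^{1/2}C^{1/2}(C+\eta I)^{-1/2}.
$$

The positive numbers $\eta$, $\delta_0$ and $\beta$, and the eigenvalues of $C$ and $V$, all lie between $e^{-c(L+\rho)}$ and $e^{c(L+\rho)}$. The norms of $y_*$, $w_0$ and $w$ satisfy the same upper bound. The error of a table is therefore magnified by at most $e^{c(L+\rho)}$ in $\log\beta$, in the left-hand sides of (16) and in the three acceptance probabilities. Here $S$ is taken to be $1+2/n$ times the approximation to $V^{1/2}$, with its two factors applied in succession. Choose $c_2$ so that all these errors are at most $e^{-2jL}$ whenever table $j$ is adequate.

As $e^{-2L}\le1/(2N)$, an adequate table gives (16). It also gives $\hat\beta$, on multiplying the approximate value of $\beta$ by $e^{-1/(2N)}$. We take $\hat\beta$, $\hat w$ and $S$ from the first table that is adequate for the values accepted in earlier steps. They then do not depend on the current proposal.

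To decide a trial, draw a uniform variate $U$. Go through the adequate tables in increasing order until the approximate acceptance probability differs from $U$ by more than $e^{-2jL}$. At that point, comparison with $U$ gives the same decision as the exact probability. Given the proposal, an adequate table $j$ fails to decide with probability at most $2e^{-2jL}$, so the procedure stops almost surely.

Together with (18), this shows that the first trial of a step uses table $j\ge2$ with probability at most $ce^{-(j-1)L}$. Use of the stored table costs $O(nL^{2d+5})$ operations, and a draw from $e^g$ costs $O(L)$ by binary search. The expected cost of the trial is thus at most

$$
O(nL^{2d+5})+c\sum_{j\ge2}e^{-(j-1)L}\,n(jL)^{4d+11}=O(nL^{2d+5}).
$$

Given the results of the earlier steps, the trials in a step are independent and identically distributed, with acceptance rate bounded below. Apply Wald's identity conditionally and then take expectations. The expected cost of the step is at most a constant times that of its first trial. Finally, Step 4 costs $O(n)$ operations, and successive runs use independent random variates. □

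**Corollary 2.** *Consider the thin-plate spline of order $m>d/2$, with $T$ of full rank, $y_*\ne0$ and a proper posterior. Let $L_y$ be the largest absolute logarithm of the nonzero numbers among $|y_*|^2$, $B$ and $b_1$. Then Theorem 3 holds with*

$$
L=O\{\log N+\log(1/q)+L_y\}.
$$

*The same is true for the kernels (2) of fractional order, with $P$ and $T$ as in Lemma 1, and for Matérn covariances. In these cases the constants depend also on the fixed parameters of the kernel.*

*Proof.* In each case $\|\phi\|$ is a constant, and Lemma 1 gives $1/\lambda\le c\{q^{-2}\log(2n)\}^{\alpha}$. Condition C follows. □

Sites whose coordinates are multiples of $2^{-b}$ have $\log(1/q)\le b$. Sites drawn independently from a bounded density have $q\ge n^{-3/d}$ with probability $1-O(1/n)$, by a union bound. Holes, clusters and concentration near curves affect the bounds only through $\log(1/q)$. The corollary includes unreplicated data, and it includes the flat priors on the variances or on their square roots whenever these give a proper posterior.

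For infinitely smooth kernels such as the Gaussian, $\log(1/\lambda)$ can grow like a power of $n$, and Theorem 3 then gives no near-linear bound. Theorem 2 still gives one when $D\ge e^{-L}I$. The powers of $L$ are large and have not been optimised. We have not analysed rounding error, and we make no claim about running times at the sample sizes met in practice.
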